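\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\A}{\bm{A}}
\newcommand{\bb}{\bm{b}}
\newcommand{\e}{\bm{e}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\X}{\bm{X}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\I}{\bm{I}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\begin{frontmatter}

\title{Exact Recovery of General Signal Models via
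Difference-of-Squared-Norms Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The penalty $\ell_1^2-\eta\ell_2^2$ has been analyzed as a perturbation of the $\ell_1$ norm, with guarantees that weaken as $\eta$ grows. At $\eta=1$, however, it is a minimal variance, and we show that in this form it gives a recovery method for arbitrary signal models. First, for every model and every convex relaxation of it, we give a null space condition that excludes spurious stationary points and makes a sequence of convex programs converge linearly to the signal from any starting point. Then, we verify this condition for the unrelaxed penalty when the restricted isometry constant of the model is below $1/3$, and for every relaxation when the number of Gaussian measurements exceeds about twice its squared width. Both constants are sharp. Furthermore, we deduce that a sum-of-squares certificate for the Gaussian width of the secants of a model implies exact recovery by semidefinite programming, without any exact or approximate projection onto the model. Finally, we prove that $O(\kappa^2rn^{3/2}\log n)$ Gaussian measurements allow stable polynomial-time recovery of all $n\times n\times n$ tensors of rank $r\le n$ for which one normalized factor matrix has smallest singular value at least $1/\kappa$. The other two factors and the weights are arbitrary, and for $r\le\sqrt n$ no condition is needed at all.
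\end{abstract}

\begin{keyword}
compressed sensing \sep $\ell_1^2-\ell_2^2$ minimization \sep restricted isometry property \sep Gaussian width \sep sum of squares \sep low-rank tensor recovery
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many inverse problems ask for a structured signal $\x\in\R^n$ from data
$$
\bb=\A\x+\e ,
$$
in which $\A\in\R^{m\times n}$ has far fewer rows than columns and $\e$ is an unknown error. The structure is expressed by membership in a model set $\Sigma$. For sparse vectors, $\ell_1$ minimization solves the problem under the null space property (NSP) or the restricted isometry property (RIP) \cite{CT,FR}. For a general model, Gaussian measurements determine the signal stably once $m$ is somewhat larger than the squared Gaussian width of the normalized secants $(\x-\x')/\|\x-\x'\|_2$, $\x,\x'\in\Sigma$ \cite{Gordon}. The difficulty is to find the signal efficiently.

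Three general approaches are available. Convex regularization \cite{CRPW} is governed by the width of a descent cone, which may be much larger than the width of the secants. Projected gradient methods \cite{BCDH,Blumensath,HIS} depend only on the secants, but they need an exact or approximate projection onto $\Sigma$, and exact projection is already NP-hard for rank-one tensors \cite{HL}. The sum-of-squares hierarchy \cite{Lasserre,BS} certifies upper bounds on widths, and Barak and Moitra \cite{BM} turned such bounds into approximate recovery, with an error that decays like a power of $m$. Exact recovery by this hierarchy has relied on dual solutions built for special families, such as orthogonal or random tensors \cite{PS,KP}.

A separate line of work studies nonconvex differences of norms, beginning with $\ell_1-\ell_2$ \cite{YLHX}. Li and Ding \cite{LD} proposed the weighted difference of squared norms (WDSN) $\|\x\|_1^2-\eta\|\x\|_2^2$, $0\le\eta\le1$. Recently, Yu and Huang \cite{YH} proved that its global minimizers recover $k$-sparse vectors stably if
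$$
\delta_{2k}<\frac{1-\eta/\sqrt k}{1+\sqrt2+(\sqrt2-1)\eta/\sqrt k}.
$$
They also proved convergence of an algorithm to a stationary point, and pointed out that two-homogeneity lets one regularization parameter serve all signal amplitudes. Their condition is weakest at $\eta=0$ and is void for $k=\eta=1$. It therefore leaves open what is gained by subtracting $\|\x\|_2^2$.

We answer this question by starting from the excluded case. The number $\|\z\|_1^2-\|\z\|_2^2$ is the least variance of a random one-sparse vector with mean $\z$. This description makes sense for any model, and also for any convex relaxation of a model. Accordingly, let $\Phi$ be a convex function with $\Phi\ge\|\cdot\|_2^2$ and equality on $\Sigma$, and put $\mathcal R_\Phi:=\Phi-\|\cdot\|_2^2$. We study the two problems
\begin{subequations}\label{eq:models}
\begin{align}
\mathcal P_\Phi^\varepsilon:\quad&\min_{\z}\ \mathcal R_\Phi(\z)\quad\text{s.t. }\|\A\z-\bb\|_2\le\varepsilon,\\
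\mathcal Q_\Phi^\lambda:\quad&\min_{\z}\ \tfrac12\|\A\z-\bb\|_2^2+\lambda\mathcal R_\Phi(\z).
\end{align}
\end{subequations}

Two obstacles have to be overcome. The iterates of an algorithm for \eqref{eq:models} leave $\Sigma$, so their errors are not secants, and we have no way to round them back. Moreover, the usual width certificates work at the scale of the signal, whereas exact recovery needs control at every smaller scale. The variance removes the first obstacle. For tensors of large rank we remove the second by a dimension count in the space of quadratic relations.

We make four contributions. First, we give a null space condition under which all stationary points of \eqref{eq:models} are stable reconstructions and a sequence of convex programs converges linearly to the noise level. Second, we verify it under an RIP condition and for Gaussian matrices, with sharp constants. In the Gaussian case the single choice $\eta=1$, $\lambda=1/64$ serves all models, amplitudes and noise levels, and the saving over every convex regularizer can be exponential. Third, we prove that every sum-of-squares certificate for the width of the secants yields exact recovery. Fourth, we recover rank-$r$ tensors of format $n\times n\times n$ from $O(\kappa^2rn^{3/2}\log n)$ measurements for all $r\le n$, assuming only that one factor matrix has conditioning $\kappa$.

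For comparison, unfolding such a tensor into a matrix gives recovery from $O(rn^2)$ Gaussian measurements \cite{MHWG}. The guarantees for the Tucker methods in \cite{Tong,LZ} reach the exponent $3/2$, but they need at least $r^3$ measurements and deteriorate with the ratio of the largest to the smallest component. In the related problem of completion from random entries, the order $rn^{3/2}$ is known, up to logarithms, for orthogonal factors \cite{PS} and for random factors \cite{KP}. For three robustly independent factors, the bound in \cite{LM} has a higher power of $r$. To our knowledge, exact recovery at the order $rn^{3/2}$ was not known for worst-case non-orthogonal tensors.

Several ingredients come from earlier work. The unrelaxed penalty is the quadratic envelope of the indicator of $\Sigma$ \cite{Carlsson}. For sparse vectors it was studied in \cite{CGO}, mainly through global minimizers and stationary points that are already sparse, and a matrix analogue was proposed in \cite{DV}. The associated norm and its second-moment formula appear in \cite{TG}. Our iteration is the difference-of-convex algorithm \cite{DCA}. Penalizing the variance of a mixture is the idea behind $Q$-aggregation \cite{DRZ}, and the averaging argument of Section~\ref{sec:rip} follows \cite{CZ,TG}. The matrix rearrangements used in Section~\ref{sec:tensor} are those of the spectral certificates in \cite{BM,HSS}.

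Section~\ref{sec:nsp} introduces the penalty and proves the basic recovery theorem. Sections~\ref{sec:rip} and~\ref{sec:gauss} treat RIP matrices and Gaussian matrices. Section~\ref{sec:sos} passes from certificates to recovery, Section~\ref{sec:tensor} deals with tensors, and Section~\ref{sec:end} contains closing remarks. Throughout, $\|\cdot\|_2$ is the Euclidean (Frobenius) norm, also for matrices and tensors, $\|\cdot\|_\op$ is the operator norm, and $C$ denotes absolute constants.

\section{Exact and Stable Recovery via a Null Space Property}\label{sec:nsp}

We first define the penalty and the iteration, and then reduce recovery to a single inequality. A model is any nonempty set $\Sigma\subseteq\R^n$.

\begin{definition}[Lifting]
A lifting of $\Sigma$ is a lower semicontinuous convex function $\Phi:\R^n\to(-\infty,\infty]$ such that $\Phi(\z)\ge\|\z\|_2^2$ for all $\z$, with equality on $\Sigma$. The canonical lifting $\Phi_\Sigma$ is the lower semicontinuous hull of
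\begin{equation}\label{eq:canonical}
\z\longmapsto\inf\bigl\{\E\|\X\|_2^2:\ \E\X=\z\bigr\},
\end{equation}
where $\X$ ranges over random vectors taking finitely many values, all in $\Sigma$.
\end{definition}

Mixing distributions shows that \eqref{eq:canonical} is convex. By Jensen's inequality, $\Phi_\Sigma$ is then a lifting. Whenever $\Phi_\Sigma(\z)$ is finite, the pair $(\z,\Phi_\Sigma(\z))$ is a limit of pairs $(\E\X,\E\|\X\|_2^2)$. Hence non-strict inequalities between continuous functions of this pair need only be checked on the latter pairs.

\begin{lemma}[Difference of squared norms]\label{lem:dsn}
Suppose that $\Sigma$ spans $\R^n$ and is closed under multiplication by real scalars. Then $\mathcal R_{\Phi_\Sigma}=\|\cdot\|_\Sigma^2-\|\cdot\|_2^2$, where
$$
\|\z\|_\Sigma:=\inf\Bigl\{\sum_i\|\x_i\|_2:\ \z=\sum_i\x_i,\ \x_i\in\Sigma\Bigr\}.
$$
\end{lemma}

\begin{proof}
If $\E\X=\z$, then $\|\z\|_\Sigma\le\E\|\X\|_2\le(\E\|\X\|_2^2)^{1/2}$. Conversely, let $\z=\sum_i\x_i$ with nonzero $\x_i\in\Sigma$, and put $s=\sum_i\|\x_i\|_2$. The random vector equal to $s\x_i/\|\x_i\|_2$ with probability $\|\x_i\|_2/s$ has mean $\z$ and second moment $s^2$. Thus \eqref{eq:canonical} equals the continuous function $\|\cdot\|_\Sigma^2$.
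\end{proof}

\begin{remark}
For one-sparse vectors we obtain the WDSN penalty with $\eta=1$. For $k$-sparse vectors, $\|\cdot\|_\Sigma$ is the $k$-support norm of \cite{AFS}.
\end{remark}

Both problems in \eqref{eq:models} minimize $f+\mathcal R_\Phi$. For $\mathcal P_\Phi^\varepsilon$, the function $f$ is zero on the feasible set and $+\infty$ elsewhere. For $\mathcal Q_\Phi^\lambda$, it is $f(\z)=\|\A\z-\bb\|_2^2/(2\lambda)$. For each $\y$, the function
$$
J_{\y}(\z):=f(\z)+\mathcal R_\Phi(\z)+\|\z-\y\|_2^2=f(\z)+\Phi(\z)-2\langle\y,\z\rangle+\|\y\|_2^2
$$
is convex. Given any $\z^{(0)}$ and a tolerance $\zeta\ge0$, we choose the iterates so that
\begin{equation}\label{eq:iter}
J_{\z^{(t)}}(\z^{(t+1)})\le\inf_{\z}J_{\z^{(t)}}(\z)+\zeta^2 .
\end{equation}
A point $\z$ with finite objective value is \emph{stationary} if $2\z\in\partial(f+\Phi)(\z)$, that is, if it minimizes $J_{\z}$. Every local minimizer is stationary.

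For $\x\in\Sigma$, define $D_{\x}(\z)\ge0$ by
$$
D_{\x}(\z)^2:=\mathcal R_\Phi(\z)+\|\z-\x\|_2^2=\Phi(\z)-2\langle\z,\x\rangle+\|\x\|_2^2 .
$$
On a pair $(\E\X,\E\|\X\|_2^2)$, the last expression equals $\E\|\X-\x\|_2^2$, which is variance plus squared bias.

\begin{definition}[Variance NSP]
Let $\theta,\tau>0$. The matrix $\A$ satisfies the $(\theta,\tau)$-variance NSP, or $(\theta,\tau)$-VNSP, for $\Phi$ at $\x\in\Sigma$ if
\begin{equation}\label{eq:vnsp}
\|\z-\x\|_2^2\le\theta D_{\x}(\z)^2+\tau\|\A(\z-\x)\|_2^2\qquad\text{for all }\z\in\R^n .
\end{equation}
\end{definition}

\begin{lemma}[One-step inequality]\label{lem:step}
Let $\x\in\Sigma$ and $a_t:=\|\z^{(t)}-\x\|_2$. Then
$$
f(\z^{(t+1)})+D_{\x}(\z^{(t+1)})^2\le f(\x)+2a_ta_{t+1}+\zeta^2 .
$$
\end{lemma}

\begin{proof}
Since $\mathcal R_\Phi(\x)=0$, comparison with $\x$ in \eqref{eq:iter} gives
$$
f(\z^{(t+1)})+\mathcal R_\Phi(\z^{(t+1)})+\|\z^{(t+1)}-\z^{(t)}\|_2^2\le f(\x)+a_t^2+\zeta^2 .
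$$
Now use $\|\z^{(t+1)}-\z^{(t)}\|_2^2\ge a_{t+1}^2-2a_ta_{t+1}+a_t^2$.
\end{proof}

\begin{theorem}[Recovery and linear convergence]\label{thm:main}
Let $\x\in\Sigma$ and $\bb=\A\x+\e$. Suppose that the $(\theta,\tau)$-VNSP holds at $\x$ with $\theta<1/2$. Consider either
\begin{enumerate}[(i)]
\item $\mathcal P_\Phi^\varepsilon$ with $\|\e\|_2\le\varepsilon$, and put $\mathcal E:=2\sqrt\tau\,\varepsilon$; or
\item $\mathcal Q_\Phi^\lambda$ with $0<\lambda\le\theta/(4\tau)$, and put $\mathcal E:=\sqrt{\theta/\lambda}\,\|\e\|_2$.
\end{enumerate}
Then, for every starting point,
\begin{equation}\label{eq:rate}
\|\z^{(t)}-\x\|_2\le(2\theta)^t\|\z^{(0)}-\x\|_2+\frac{\mathcal E+\zeta}{1-2\theta}.
\end{equation}
Every stationary point lies within $\mathcal E/(1-2\theta)$ of $\x$. If $\mathcal E=0$, then $\x$ is the only stationary point.
\end{theorem}

\begin{proof}
Write $\h=\z^{(t+1)}-\x$ and $D=D_{\x}(\z^{(t+1)})$. In case (i), both $\x$ and $\z^{(t+1)}$ are feasible. Thus $\|\A\h\|_2\le2\varepsilon$, and Lemma~\ref{lem:step} gives $D^2\le2a_ta_{t+1}+\zeta^2$. In case (ii), the same lemma and the inequality $\|\A\h-\e\|_2^2\ge\frac12\|\A\h\|_2^2-\|\e\|_2^2$ give
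$$
D^2+\frac{\|\A\h\|_2^2}{4\lambda}\le2a_ta_{t+1}+\frac{\|\e\|_2^2}{\lambda}+\zeta^2 ,
$$
and we have $\tau\le\theta/(4\lambda)$. In both cases, \eqref{eq:vnsp} yields
$$
a_{t+1}^2\le2\theta a_ta_{t+1}+\mathcal E^2+\theta\zeta^2 .
$$
For nonnegative numbers, $a^2\le pa+q$ implies $a\le p+\sqrt q$. Hence $a_{t+1}\le2\theta a_t+\mathcal E+\zeta$, and \eqref{eq:rate} follows by induction.

A stationary point generates a constant sequence that satisfies \eqref{eq:iter} with $\zeta=0$, which gives the second claim. If $\mathcal E=0$, then $\x$ has objective value zero, so it is a global minimizer and hence stationary.
\end{proof}

\begin{remark}[General signals]
Case (ii) uses no information about $\e$. Let $\x^*\in\R^n$ be arbitrary and $\bb=\A\x^*+\e$, and suppose that the VNSP holds at every point of $\Sigma$. Treating $\A(\x^*-\x)$ as noise shows that every stationary point $\z$ of $\mathcal Q_\Phi^\lambda$ satisfies
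$$
\|\z-\x^*\|_2\le\inf_{\x\in\Sigma}\Bigl\{\|\x^*-\x\|_2+\frac{\sqrt{\theta/\lambda}}{1-2\theta}\,\|\A(\x^*-\x)+\e\|_2\Bigr\}.
$$
\end{remark}

\section{Stable Recovery under an RIP Condition}\label{sec:rip}

We next verify the VNSP for the canonical lifting. The threshold obtained is the same for all models.

\begin{definition}[RIP on a model]
The matrix $\A$ satisfies the RIP on $\Sigma$ with constant $\delta\in(0,1)$ if
$$
(1-\delta)\|\x-\x'\|_2^2\le\|\A(\x-\x')\|_2^2\le(1+\delta)\|\x-\x'\|_2^2\qquad\text{for all }\x,\x'\in\Sigma .
$$
\end{definition}

\begin{theorem}\label{thm:rip}
If $\A$ satisfies the RIP on $\Sigma$ with constant $\delta$, then the VNSP for $\Phi_\Sigma$ holds at every $\x\in\Sigma$ with $\theta=2\delta/(1+\delta)$ and $\tau=1/(1+\delta)$. Hence Theorem~\ref{thm:main} applies when $\delta<1/3$. In that case, if $\|\A\x-\bb\|_2\le\varepsilon$, every stationary point $\z$ of $\mathcal P_{\Phi_\Sigma}^\varepsilon$ satisfies
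$$
\|\z-\x\|_2\le\frac{2\sqrt{1+\delta}}{1-3\delta}\,\varepsilon .
$$
\end{theorem}

\begin{proof}
Let $\X$ be as in \eqref{eq:canonical}, and let $\X'$ be an independent copy. Put $\h=\E\X-\x$ and $D^2=\E\|\X-\x\|_2^2$, so that $\frac12\E\|\X-\X'\|_2^2=D^2-\|\h\|_2^2$. Then
\begin{align*}
(1-\delta)D^2\le\E\|\A(\X-\x)\|_2^2&=\|\A\h\|_2^2+\tfrac12\E\|\A(\X-\X')\|_2^2\\
&\le\|\A\h\|_2^2+(1+\delta)\bigl(D^2-\|\h\|_2^2\bigr).
\end{align*}
Rearranging and passing to limits gives \eqref{eq:vnsp}. The error bound follows from $1-2\theta=(1-3\delta)/(1+\delta)$.
\end{proof}

\begin{remark}
For one-sparse vectors, the theorem covers all stationary points of WDSN minimization with $\eta=1$ when $\delta_2<1/3$. The vanishing of the penalty on one-sparse vectors, which blocks the argument of \cite{YH} in this case, is exactly what Lemma~\ref{lem:step} uses.
\end{remark}

Neither the threshold nor the weight can be changed in a theorem for all models.

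\begin{proposition}[Sharpness]
\begin{enumerate}[(i)]
\item There are $\Sigma$, $\x\in\Sigma$ and $\A$ with RIP constant $1/3$ such that, for $\bb=\A\x$, the problem $\mathcal P_{\Phi_\Sigma}^0$ has a stationary point other than $\x$.
\item Let $\Sigma$ be the set of two-sparse vectors, and let $\eta\ne1$. If every $\x\in\Sigma$ is a local minimizer of $\|\cdot\|_\Sigma^2-\eta\|\cdot\|_2^2$ on $\x+\ker\A$, then $\A$ is injective.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $\Sigma=\{(1,0),(-1,0),(0,1)\}$, $\x=(0,1)$ and $\A=(\sqrt{4/3},0)$. The squared lengths of secants are multiplied by $4/3$ or $2/3$. The function $\Phi_\Sigma$ equals one on the convex hull of $\Sigma$ and $+\infty$ elsewhere. Thus the feasible point $\bm0$ minimizes $J_{\bm0}$.

(ii) Let $\e_i$ be a coordinate vector, and write $\z=z_i\e_i+\bm v$. Adding $z_i\e_i$ to a one-sparse random vector with mean $\bm v$ shows that $0\le\|\z\|_\Sigma^2-\|\z\|_2^2\le\|\bm v\|_1^2$. Hence the penalty is differentiable at $\e_i$ with gradient $2(1-\eta)\e_i$. Local minimality forces $\e_i\perp\ker\A$ for every $i$.
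\end{proof}

\section{Stable Recovery from Gaussian Measurements}\label{sec:gauss}

The proof of Theorem~\ref{thm:rip} applies the RIP to the individual values of $\X$, and a relaxation has no such values. We now give an argument that involves only the mean and is valid for every lifting. From here on, a Gaussian matrix $\A$ has independent $\mathcal N(0,1/m)$ entries, $\g$ is a standard Gaussian vector, and $w(\mathcal T):=\E\sup_{\bm u\in\mathcal T}\langle\g,\bm u\rangle$.

We use Gordon's theorem \cite{Gordon}, \cite[Theorem~9.21]{FR}. For a set $\mathcal S$ of unit vectors and $s>0$, with probability at least $1-e^{-s^2/2}$,
\begin{equation}\label{eq:gordon}
\sqrt m\,\|\A\bm v\|_2\ge\sqrt{m-1}-w(\mathcal S)-s\qquad\text{for all }\bm v\in\mathcal S .
\end{equation}

\begin{definition}[Width of a lifting]\label{def:width}
For $\Sigma_0\subseteq\Sigma$, let $w(\Phi,\Sigma_0):=w(\mathcal T)$, where
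$$
\mathcal T:=\{\bm0\}\cup\Bigl\{\frac{\z-\x}{D_{\x}(\z)}:\ \x\in\Sigma_0,\ \z\ne\x,\ \Phi(\z)<\infty\Bigr\}.
$$
\end{definition}

The set $\mathcal T$ lies in the Euclidean unit ball.

\begin{lemma}\label{lem:secant}
The number $w(\Phi_\Sigma,\Sigma_0)$ is at most the width of the set formed by $\bm0$ and the vectors $(\x'-\x)/\|\x'-\x\|_2$ with $\x\in\Sigma_0$ and $\x'\in\Sigma\setminus\{\x\}$.
\end{lemma}

\begin{proof}
Let $\omega(\g)\ge0$ be the supremum of $\langle\g,\cdot\rangle$ over this set. For $\X$ as in \eqref{eq:canonical},
$\langle\g,\E\X-\x\rangle\le\omega(\g)\,\E\|\X-\x\|_2\le\omega(\g)(\E\|\X-\x\|_2^2)^{1/2}$.
In the limit, $\langle\g,\z-\x\rangle\le\omega(\g)D_{\x}(\z)$.
\end{proof}

\begin{theorem}\label{thm:gauss}
Let $\Phi$ be any lifting, let $w=w(\Phi,\Sigma_0)$, and let $\theta,s>0$ satisfy
$\beta:=\sqrt{m-1}-w/\sqrt\theta-s>0$.
With probability at least $1-e^{-s^2/2}$, a Gaussian matrix satisfies the $(\theta,m/\beta^2)$-VNSP at every $\x\in\Sigma_0$. In particular, Theorem~\ref{thm:main} applies with this probability as soon as
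\begin{equation}\label{eq:two}
\sqrt{m-1}>\sqrt2\,w+s .
\end{equation}
\end{theorem}

\begin{proof}
The VNSP says that $\|\bm u\|_2^2\le\theta+\tau\|\A\bm u\|_2^2$ for all $\bm u\in\mathcal T$. This is clear when $\|\bm u\|_2^2\le\theta$. The remaining vectors, once normalized, form a set $\mathcal S$ with $w(\mathcal S)\le w/\sqrt\theta$. By \eqref{eq:gordon}, they satisfy $\|\bm u\|_2^2\le(m/\beta^2)\|\A\bm u\|_2^2$. Under \eqref{eq:two}, we have $\beta>0$ for some $\theta<1/2$.
\end{proof}

\begin{corollary}[A universal parameter]\label{cor:universal}
Let $m\ge16(2w(\Phi,\Sigma_0)+1)^2$ and $\lambda=1/64$. With probability at least $1-e^{-m/32}$, the following holds for all $\x\in\Sigma_0$ and all $\e\in\R^m$. The iterates \eqref{eq:iter} for $\mathcal Q_\Phi^\lambda$ with $\bb=\A\x+\e$ satisfy
\begin{equation}\label{eq:universal}
\|\z^{(t)}-\x\|_2\le2^{-t}\|\z^{(0)}-\x\|_2+8\|\e\|_2+2\zeta ,
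\end{equation}
and every stationary point lies within $8\|\e\|_2$ of $\x$.
\end{corollary}

\begin{proof}
Take $\theta=1/4$ and $s=\sqrt m/4$. Then $\beta\ge\frac34\sqrt m-(2w+1)\ge\sqrt m/2$, so the $(1/4,4)$-VNSP holds. Apply Theorem~\ref{thm:main}(ii), where $\mathcal E=4\|\e\|_2$.
\end{proof}

The next result shows that the factor $\sqrt2$ in \eqref{eq:two} is optimal, and that convex regularizers obey no comparable bound.

\begin{proposition}[Sharpness and comparison with convex penalties]
\begin{enumerate}[(i)]
\item For each $n\ge2$ there are $\Sigma\subset\R^n$ and $\x\in\Sigma$ with $\sqrt2\,w(\Phi_\Sigma,\{\x\})\le\sqrt n+1$ such that, for every $\A$ with $m<n$ and $\bb=\A\x$, the problem $\mathcal P_{\Phi_\Sigma}^0$ has a stationary point other than $\x$.
\item The cone $\Sigma=\{\z\in\R^n:|z_j|=2^{1-j}|z_1|\text{ for all }j\}$ satisfies $w(\Phi_\Sigma,\Sigma)^2\le32\log(2n)$. Yet for every convex $\psi:\R^n\to\R$ there is $\x\in\Sigma$ that uniquely minimizes $\psi$ on $\x+\ker\A$ with probability at most $2^{1-n}\sum_{j<m}\binom{n-1}{j}$, where $\A$ is Gaussian. This bound tends to zero if $m\le cn$ with a fixed $c<1/2$.
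\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\x=\bm0$ and $\Sigma=\{\bm0\}\cup\{(\pm1,\bm v):\bm v\in\R^{n-1},\ \|\bm v\|_2=1\}$. The width bound follows from Lemma~\ref{lem:secant}. The convex hull of $\Sigma$ is a cylinder $K$ that contains the unit ball. Since $\E\|\X\|_2^2=2\,\mathbb P(\X\ne\bm0)$, we have $\Phi_\Sigma=2\|\cdot\|_K$ on $K$ and $\Phi_\Sigma=+\infty$ elsewhere. Here $\|\cdot\|_K$ is the norm with unit ball $K$.

Let $\z$ maximize $\|\cdot\|_2$ on $K\cap\ker\A$. Then $\|\z\|_K=1$ and $\|\z\|_2\ge1$. Every $\y\in K\cap\ker\A$ has $\|\y\|_2\le\|\y\|_K\|\z\|_2$, and so
$$
\Phi_\Sigma(\y)-2\langle\z,\y\rangle\ge2\|\y\|_K(1-\|\z\|_2^2)\ge2(1-\|\z\|_2^2)=\Phi_\Sigma(\z)-2\langle\z,\z\rangle .
$$
Thus $\z$ is stationary.

(ii) If $\bm u=\z-\z'$ with $\z,\z'\in\Sigma$, then $2^{j-1}|u_j|$ takes at most two values as $j$ varies. Summing two geometric series gives $\|\bm u\|_1\le4\|\bm u\|_\infty\le4\|\bm u\|_2$. By Lemma~\ref{lem:secant}, the width is at most $4\,\E\|\g\|_\infty\le4\sqrt{2\log(2n)}$.

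All vertices of the box $\prod_j[-2^{1-j},2^{1-j}]$ belong to $\Sigma$. Let $\x$ be a vertex at which $\psi$ is largest, so that $\psi\le\psi(\x)$ on the box. If $\x$ is the unique minimizer, then $\ker\A$ contains no nonzero vector of the closed orthant that points from $\x$ into the box. Equivalently, the columns of $\A$, multiplied by fixed signs, lie in an open half-space. By Wendel's theorem \cite{Wendel}, $n$ independent centered isotropic Gaussian vectors in $\R^m$ do so with the stated probability.
\end{proof}

\section{Exact Recovery via Sum-of-Squares Certificates}\label{sec:sos}

The canonical lifting may be hard to evaluate. We now construct tractable liftings and bound their width by certificates.

Suppose that for each $\x\in\Sigma$ the finite polynomial system
\begin{equation}\label{eq:system}
p_i(\X,\bm Y)\ge0,\qquad q_j(\X,\bm Y)=0
\end{equation}
has a real solution with $\X=\x$. Here $\X$ and $\bm Y$ are vectors of indeterminates. For even $d\ge2$, let $\mathcal C_d$ be the cone of polynomials $\sigma_0+\sum_i\sigma_ip_i+\sum_j\pi_jq_j$, where the $\sigma_i$ are sums of squares, the $\pi_j$ are arbitrary, and every term has degree at most $d$.

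A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $d$ with $\pE1=1$ and $\pE\ge0$ on $\mathcal C_d$. For fixed $d$, these functionals form the feasible set of a semidefinite program of polynomial size \cite{Lasserre,BS}. Let $\Phi_d$ be defined like $\Phi_\Sigma$, with $\pE$ in place of $\E$. It is a lifting, because $\pE\|\X-\pE\X\|_2^2\ge0$ and because evaluation at a solution of \eqref{eq:system} is a pseudo-expectation.

\begin{definition}[Width certificate]
A measurable function $W:\R^n\to[0,\infty)$ is a degree-$d$ width certificate on $\Sigma_0\subseteq\Sigma$ if, for all $\g\in\R^n$, $\x\in\Sigma_0$ and $\rho>0$, there is a sum of squares $\sigma$ of degree at most $d-2$ with
\begin{equation}\label{eq:cert}
W(\g)\rho-\langle\g,\X-\x\rangle-\sigma\cdot\bigl(\rho^2-\|\X-\x\|_2^2\bigr)\in\mathcal C_d .
\end{equation}
It is called quadratic if one can take $\sigma=W(\g)/(2\rho)$, that is, if
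\begin{equation}\label{eq:qcert}
W(\g)\bigl(\rho^2+\|\X-\x\|_2^2\bigr)-2\rho\langle\g,\X-\x\rangle\in\mathcal C_d .
\end{equation}
\end{definition}

In words, \eqref{eq:cert} is a degree-$d$ proof that secants of length at most $\rho$ have inner product at most $W(\g)\rho$ with $\g$. The proof may depend on $\x$ in any way, since the algorithms never use it.

\begin{theorem}[Certification implies recovery]\label{thm:sos}
Let $W$ be a degree-$d$ width certificate on $\Sigma_0$, put $\overline W=\E W(\g)$, and let $\A$ be Gaussian.
\begin{enumerate}[(i)]
\item If $W$ is quadratic, then $w(\Phi_d,\Sigma_0)\le\overline W$. Hence Corollary~\ref{cor:universal} holds for $\Phi_d$ when $m\ge16(2\overline W+1)^2$, and each iteration is one semidefinite program.
\item In general, let $\sqrt{m-1}>4\overline W+s$. With probability at least $1-e^{-s^2/2}$, the following holds for all $\x\in\Sigma_0$. Given $\bb=\A\x$, a point $\y$ and a positive number $\rho\ge\|\y-\x\|_2$, one semidefinite feasibility problem returns a point $\z$ with $\|\z-\x\|_2\le\rho/2$. Repeating this step recovers $\x$ at a linear rate.
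\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply $\pE$ to \eqref{eq:qcert} and pass to limits. Whenever $\Phi_d(\z)<\infty$, this gives
$$
2\rho\langle\g,\z-\x\rangle\le W(\g)\bigl(\rho^2+D_{\x}(\z)^2\bigr).
$$
The choice $\rho=D_{\x}(\z)$ shows that $\langle\g,\bm u\rangle\le W(\g)$ for all $\bm u\in\mathcal T$. To carry out \eqref{eq:iter}, minimize $f(\pE\X)+\pE\|\X-\z^{(t)}\|_2^2$ over pseudo-expectations to accuracy $\zeta^2$, and return $\pE\X$. Since $f$ is continuous, the infimum of this program equals $\inf J_{\z^{(t)}}$.

(ii) Add the inequality $\rho^2-\|\X-\y\|_2^2\ge0$ to \eqref{eq:system}, and find a pseudo-expectation for the enlarged system with $\A\pE\X=\bb$. One exists, since $\x$ is feasible. Put $\z=\pE\X$ and $\h=\z-\x\in\ker\A$. The identity
$$
4\rho^2-\|\X-\x\|_2^2=2\bigl(\rho^2-\|\X-\y\|_2^2\bigr)+2\bigl(\rho^2-\|\y-\x\|_2^2\bigr)+\|\X-2\y+\x\|_2^2
$$
shows that $\pE[\sigma\cdot(4\rho^2-\|\X-\x\|_2^2)]\ge0$ for every sum of squares $\sigma$ of degree at most $d-2$. Hence \eqref{eq:cert} at radius $2\rho$ gives $\langle\g,\h\rangle\le2\rho W(\g)$ for all $\g$.

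Let $\mathcal S$ be the set of unit vectors $\bm v$ with $\langle\g,\bm v\rangle\le4W(\g)$ for all $\g$. It does not depend on $\A$ or $\x$, and $w(\mathcal S)\le4\overline W$. By \eqref{eq:gordon}, it misses $\ker\A$ with the stated probability. If $\|\h\|_2>\rho/2$, then $\h/\|\h\|_2\in\mathcal S\cap\ker\A$, a contradiction.
\end{proof}

\begin{remark}
As is customary, we count a semidefinite program of polynomial size as a polynomial-time step. For general sum-of-squares programs this convention leaves aside questions of bit size \cite{ODonnell}. The program \eqref{eq:sdp} below is explicit and strictly feasible, and its objective has bounded sublevel sets.
\end{remark}

\section{Recovery of Low-Rank Tensors}\label{sec:tensor}

We apply the preceding results to two classes of tensors. Two facts on random matrices are needed. A standard Gaussian $p\times q$ matrix has operator norm above $\sqrt p+\sqrt q+s$ with probability at most $e^{-s^2/2}$ \cite[Theorem~9.26]{FR}. Also, independent centered $N\times N$ random matrices $\bm Z_l$ satisfy \cite{Tropp}
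\begin{equation}\label{eq:tropp}
\E\Bigl\|\sum_l\bm Z_l\Bigr\|_\op\le C\sqrt{v\log(2N)}+CL\log(2N),
\end{equation}
where $v=\max\{\|\sum_l\E\bm Z_l\bm Z_l^\top\|_\op,\|\sum_l\E\bm Z_l^\top\bm Z_l\|_\op\}$ and $L^2=\E\max_l\|\bm Z_l\|_\op^2$.

\subsection{Tensors without Conditioning Assumptions}

For $n\ge2$ and $1\le r\le n$, let $\Sigma_r$ be the set of $n\times n\times n$ tensors whose three unfoldings have rank at most $r$. It contains every tensor of rank at most $r$. As the system \eqref{eq:system} we take, with symmetric $n\times n$ matrices of indeterminates $\bm U$ and $\bm V$,
\begin{equation}\label{eq:tucker}
\bm U^2=\bm U,\quad\bm V^2=\bm V,\quad\tr\bm U=\tr\bm V=r,\quad(\I\otimes\bm U\otimes\I)\X=(\I\otimes\I\otimes\bm V)\X=\X .
\end{equation}

\begin{lemma}\label{lem:tucker}
There is a quadratic degree-$4$ width certificate on $\Sigma_r$ with $\overline W^2\le C(rn^{3/2}\sqrt{\log n}+r^2n)$.
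\end{lemma}

\begin{proof}
Write $\equiv$ for equality modulo \eqref{eq:tucker} within degree $4$, and write $\bG$ for the tensor $\g$. Let $\x\in\Sigma_r$, and let $\bm P,\bm Q$ be orthogonal projections of rank $r$ that fix $\x$ in the first and second mode, respectively. For $\bH=\X-\x$, put
\begin{align*}
\bH_1&=((\I-\bm P)\otimes\I\otimes\I)\bH,&\bG_1&=(\I\otimes\bm U\otimes\bm V)\bG,\\
\bH_2&=(\bm P\otimes(\I-\bm Q)\otimes\I)\bH,&\bG_2&=(\bm P\otimes\I\otimes\bm V)\bG,\\
\bH_3&=(\bm P\otimes\bm Q\otimes\I)\bH,&\bG_3&=(\bm P\otimes\bm Q\otimes\I)\bG .
\end{align*}
Then $\bH=\bH_1+\bH_2+\bH_3$ is an orthogonal decomposition. The operators defining $\bH_1$ and $\bH_2$ annihilate $\x$, so in these two terms $\bH$ can be replaced by $\X$. By \eqref{eq:tucker}, it follows that $\langle\bG,\bH\rangle\equiv\sum_j\langle\bG_j,\bH_j\rangle$.

Let $\bm F_1,\dots,\bm F_n$ be the slices of $\bG$ along the first mode, and put
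$$
\bm\Delta_1=\sum_l\bigl(\bm F_l\otimes\bm F_l-\vect(\I)\vect(\I)^\top\bigr).
$$
Then
$$
\|\bG_1\|_2^2\equiv\sum_l\tr(\bm U\bm F_l\bm V\bm F_l^\top)\equiv nr^2+\vect(\bm U)^\top\bm\Delta_1\vect(\bm V).
$$
The quadratic form $\frac12\|\bm\Delta_1\|_\op(\|\bm U\|_2^2+\|\bm V\|_2^2)-\vect(\bm U)^\top\bm\Delta_1\vect(\bm V)$ is nonnegative, hence a sum of squares, and $\|\bm U\|_2^2\equiv\|\bm V\|_2^2\equiv r$. Thus $nr^2+r\|\bm\Delta_1\|_\op-\|\bG_1\|_2^2\in\mathcal C_4$. The same argument applies to $\bG_2$ and $\bG_3$, with matrices $\bm\Delta_2,\bm\Delta_3$ formed from the slices along the other two modes.

Set $W^2=3nr^2+r\sum_j\|\bm\Delta_j\|_\op$. Multiplied by $W$, the polynomial in \eqref{eq:qcert} is congruent to
$$
\sum_j\|W\bH_j-\rho\bG_j\|_2^2+\rho^2\Bigl(W^2-\sum_j\|\bG_j\|_2^2\Bigr)\in\mathcal C_4 .
$$
Finally, for Gaussian $\bG$ the summands of $\bm\Delta_1$ are independent and centered, with operator norms at most $\|\bm F_l\|_\op^2+n$. Hence \eqref{eq:tropp} applies with $L\le Cn$ and $v\le Cn^3$. It gives $\E\|\bm\Delta_j\|_\op\le Cn^{3/2}\sqrt{\log n}$ for each $j$.
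\end{proof}

\subsection{Tensors with One Well-Conditioned Factor}

The term $r^2n$ dominates for large $r$, and $\Sigma_n$ is the whole space. To reach all ranks up to $n$ we have to use the rank-one structure. Fix dimensions $n_1,n_2,n_3$, a rank $r\le n_1$ and $\kappa\ge1$, and put
$$
N=n_2n_3,\qquad\nu=\sqrt{n_1n_2n_3}+n_1+n_2+n_3 .
$$
Let $\Sigma_{r,\kappa}$ be the set of tensors $\x=\sum_{i=1}^r\bm u_i\otimes\bm v_i\otimes\bm w_i$ in which the $\bm u_i\in\R^{n_1}$ are unit vectors and $\bm B=[\bm u_1,\dots,\bm u_r]$ has smallest singular value at least $1/\kappa$. The vectors $\bm v_i\in\R^{n_2}$ and $\bm w_i\in\R^{n_3}$ are arbitrary. We regard tensors as $n_1\times N$ matrices. Thus $\x=\bm B\bm M$, where $\bm M$ has rows $(\bm v_i\otimes\bm w_i)^\top$.

The partial transpose of a symmetric $N\times N$ matrix $\bm K$ is given by $K^\Gamma_{(j,k),(j',k')}=K_{(j,k'),(j',k)}$. It is an orthogonal involution of the space of symmetric matrices. Define $\Phi_{r,\kappa}(\z)$ as the optimal value of the semidefinite program
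\begin{equation}\label{eq:sdp}
\min_{\bm Y,\bm R,\bm S}\ \tr\bm S\quad\text{s.t.}\quad
\begin{pmatrix}\bm Y&\z\\ \z^\top&\bm R\end{pmatrix}\succeq0,\ \ \tr\bm Y\le r,\ \ \bm R=\bm R^\Gamma\preceq\kappa^2\bm S,\ \ \z^\top\z\preceq\bm S .
\end{equation}

\begin{lemma}
The function $\Phi_{r,\kappa}$ is the square of a norm and is a lifting of $\Sigma_{r,\kappa}$.
\end{lemma}

\begin{proof}
The program is feasible, with $\bm Y=(r/n_1)\I$ and large multiples of $\I$ for $\bm R$ and $\bm S$. Its minimum is attained by compactness. The constraints are jointly convex in $(\z,\bm Y,\bm R,\bm S)$, and they are preserved by $(\z,\bm R,\bm S)\mapsto(c\z,c^2\bm R,c^2\bm S)$ for real $c$. The last one gives $\Phi_{r,\kappa}\ge\|\cdot\|_2^2$. Thus $\Phi_{r,\kappa}$ is finite, convex, even, two-homogeneous and positive away from zero, so it is a squared norm. For $\x=\bm B\bm M\in\Sigma_{r,\kappa}$, the choice $\bm Y=\bm B\bm B^\top$, $\bm R=\bm M^\top\bm M$, $\bm S=\x^\top\x$ is feasible and has value $\|\x\|_2^2$.
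\end{proof}

To work at the scale of the error, we shall project away the row space of $\x$. This destroys the relation $\bm R=\bm R^\Gamma$. The next lemma shows that enough of the relation survives, whatever that row space is.

Let $\mathcal K$ be the space of symmetric matrices with $\bm K^\Gamma=-\bm K$. For an orthogonal projection $\bPi$ of $\R^N$, put $\bPi^\perp=\I-\bPi$ and
$$
\mathcal K_{\bPi}=\{\bm K\in\mathcal K:\bPi\bm K=\bm0\},\qquad\Psi_{\bPi}=\mathrm{Id}-2P_{\mathcal K_{\bPi}},
$$
where $P_{\mathcal L}$ denotes the orthogonal projection of the symmetric matrices onto a subspace $\mathcal L$.

\begin{lemma}[Localized partial transpose]\label{lem:local}
Let $\bPi$ have rank at most $n_1$.
\begin{enumerate}[(i)]
\item If $\bm R=\bm R^\Gamma$, then $\Psi_{\bPi}$ fixes $\bPi^\perp\bm R\bPi^\perp$.
\item If $\bG$ is a standard Gaussian $n_1\times N$ matrix, then $\E\|\Psi_{\bPi}(\bG^\top\bG)\|_\op\le C\nu\log\nu$.
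\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every $\bm K\in\mathcal K_{\bPi}$ equals $\bPi^\perp\bm K\bPi^\perp$. Hence $\langle\bm K,\bPi^\perp\bm R\bPi^\perp\rangle=\langle\bm K,\bm R\rangle=0$.

(ii) Let $\g_1,\dots,\g_{n_1}$ be the rows of $\bG$, written as columns. Since $\I\perp\mathcal K$,
$$
\Psi_{\bPi}(\bG^\top\bG)=n_1\I+\sum_l\bm Z_l,\qquad\bm Z_l:=\Psi_{\bPi}(\g_l\g_l^\top-\I).
$$
As a random vector in the space of symmetric matrices, $\g\g^\top-\I$ is centered with covariance $2\,\mathrm{Id}$. The same is true of $\bm Z_l$, because $\Psi_{\bPi}$ is orthogonal. The expected square of a centered random matrix depends only on its covariance. Therefore $\E\bm Z_l^2=\E(\g\g^\top-\I)^2=(N+1)\I$, and $v=n_1(N+1)$ in \eqref{eq:tropp}.

To bound $L$, let $\mathcal B$ be the orthogonal complement of $\mathcal K_{\bPi}$ in $\mathcal K$. The equation $\bPi\bm K=\bm0$ imposes at most $n_1N$ linear conditions, so $\dim\mathcal B\le n_1N$. Since $\mathrm{Id}-2P_{\mathcal K}$ is the partial transpose,
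$$
\Psi_{\bPi}(\g\g^\top-\I)=(\g\g^\top)^\Gamma-\I+2P_{\mathcal B}(\g\g^\top-\I).
$$
Let $F(\g)$ be the operator norm of this matrix. If $\widehat\g$ is $\g$ arranged as an $n_2\times n_3$ matrix, then $(\g\g^\top)^\Gamma$ acts on such matrices by $\bm T\mapsto\widehat\g\,\bm T^\top\widehat\g$. Its operator norm is thus at most $\|\widehat\g\|_\op^2$. We bound the last term by its Frobenius norm, using $\E\|P_{\mathcal B}(\g\g^\top-\I)\|_2^2=2\dim\mathcal B$. This gives
$$
\E F\le C(n_2+n_3)+1+2\sqrt{2n_1N}\le C\nu .
$$
Moreover,
$$
|F(\g)-F(\g')|\le\|\g\g^\top-\g'\g'^\top\|_2\le(\|\g\|_2+\|\g'\|_2)\|\g-\g'\|_2 .
$$
By the Gaussian Poincar\'e inequality, $\operatorname{Var}F\le4\,\E\|\g\|_2^2=4N$. Since $\max_lF(\g_l)\le\E F+(\sum_l(F(\g_l)-\E F)^2)^{1/2}$, we obtain $L\le\E F+2\sqrt{n_1N}\le C\nu$. The claim now follows from \eqref{eq:tropp}, as $N\le\nu^2$.
\end{proof}

\begin{lemma}[Width of the tensor lifting]\label{lem:cp}
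One has $w(\Phi_{r,\kappa},\Sigma_{r,\kappa})^2\le C\kappa^2r\nu\log\nu$.
\end{lemma}

\begin{proof}
Let $\x=\bm B\bm M\in\Sigma_{r,\kappa}$, and let $\bPi$ project onto the row space of $\bm M$. Take any $\z$, with an optimal triple $(\bm Y,\bm R,\bm S)$ in \eqref{eq:sdp}. Put $\h=\z-\x$, $D=D_{\x}(\z)$ and $\bm R_0=\bPi^\perp\bm R\bPi^\perp\succeq0$. Since $\z\bPi^\perp=\h\bPi^\perp$ and $\bm S-\z^\top\z\succeq0$,
\begin{equation}\label{eq:trace}
\tr\bm R_0\le\kappa^2\tr(\bPi^\perp\bm S\bPi^\perp)\le\kappa^2\bigl(\tr(\bm S-\z^\top\z)+\|\z\bPi^\perp\|_2^2\bigr)\le\kappa^2D^2 .
\end{equation}
The block constraint provides matrices $\bm F_1,\bm F_2$ with $\bm Y=\bm F_1\bm F_1^\top$, $\bm R=\bm F_2\bm F_2^\top$ and $\z=\bm F_1\bm F_2^\top$. For every $n_1\times N$ matrix $\bG$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:local}(i) give
$$
\langle\bG,\h\bPi^\perp\rangle^2=\langle\bG\bPi^\perp\bm F_2,\bm F_1\rangle^2\le r\langle\bG^\top\bG,\bm R_0\rangle=r\langle\Psi_{\bPi}(\bG^\top\bG),\bm R_0\rangle .
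$$
Together with \eqref{eq:trace} and $\|\h\|_2\le D$, this yields
\begin{equation}\label{eq:pointwise}
\langle\bG,\h\rangle\le\Bigl(\|\bG\bPi\|_2+\kappa\sqrt r\,\|\Psi_{\bPi}(\bG^\top\bG)\|_\op^{1/2}\Bigr)D .
\end{equation}
For Gaussian $\bG$ we have $\E\|\bG\bPi\|_2^2\le rn_1$. By Lemma~\ref{lem:local}(ii), the factor in parentheses therefore has expectation at most $C\kappa\sqrt{r\nu\log\nu}$. This proves the bound for a single $\x$.

It remains to make the bound uniform. Put $\epsilon=1/(n_1N)$. We claim that $\Sigma_{r,\kappa}$ splits into at most $\nu^{Cp}$ classes, where $p=r(n_2+n_3)$, such that within a class both $\bPi$ and the linear map $\Psi_{\bPi}$ vary by at most $\epsilon$ in operator norm.

For each $\x$, fix one list $\bm\xi\in\R^p$ of its vectors $\bm v_i,\bm w_i$. The projections $\bPi^\perp$ and $P_{\mathcal K_{\bPi}}$ map onto the kernels of the quadratic forms $\y\mapsto\|\bm M\y\|_2^2$ on $\R^N$ and $\bm K\mapsto\|\bm M\bm K\|_2^2$ on $\mathcal K$. In fixed orthonormal bases, each form is given by a positive semidefinite matrix $\bm E$ of size $\ell\le N^2$ whose entries are polynomials of degree at most $4$ in $\bm\xi$. If $\bm E$ has rank $k$ and $\det(t\I-\bm E)=t^{\ell-k}\chi(t)$, then the projection onto its kernel is $\chi(\bm E)/\chi(0)$. Thus, once the two ranks are fixed, each entry of either projection is a quotient $\pi_1(\bm\xi)/\pi_2(\bm\xi)$ of polynomials of degree at most $4N^2$, with values in $[-1,1]$.

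Classify $\bm\xi$ by the two ranks and by the signs of all $\pi_2$ and all $\pi_1-\gamma\pi_2$, where $\gamma$ runs through a grid of mesh $\epsilon/(2N^2)$ in $[-1,1]$. Within a class, each entry varies by at most the mesh, which gives the required closeness. A family of $s$ real polynomials of degree at most $d$ in $p$ variables has at most $(Csd)^p$ sign patterns, zeros included \cite{Warren,PR}. Here $s,d\le\nu^C$, and the claim follows.

Within a class, $\|\bG\bPi\|_2$ varies by at most $\epsilon\|\bG\|_2$, and $\|\Psi_{\bPi}(\bG^\top\bG)\|_\op$ varies by at most $\epsilon\|\bG\|_2^2$. Both errors have expectation at most one. By \eqref{eq:pointwise}, each class has width at most $C\kappa\sqrt{r\nu\log\nu}$. The corresponding sets $\mathcal T$ lie in the unit ball, so their suprema are $1$-Lipschitz functions of $\bG$. By Gaussian concentration, taking the maximum over all classes adds at most $\sqrt{2\log\nu^{Cp}}\le C\sqrt{r\nu\log\nu}$ to the expectation.
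\end{proof}

\subsection{The Recovery Theorem}

\begin{theorem}[Uniform tensor recovery]\label{thm:tensor}
Let $\A$ be Gaussian, and consider either of the following cases:
\begin{enumerate}[(i)]
\item $\Sigma=\Sigma_r$, $\Phi=\Phi_4$ for the system \eqref{eq:tucker}, and $m\ge C(rn^{3/2}\sqrt{\log n}+r^2n)$;
\item $\Sigma=\Sigma_{r,\kappa}$, $\Phi=\Phi_{r,\kappa}$, and $m\ge C\kappa^2r\nu\log\nu$.
\end{enumerate}
With probability at least $1-e^{-m/32}$, the following holds simultaneously for all $\x\in\Sigma$ and all $\e\in\R^m$. For $\bb=\A\x+\e$, $\lambda=1/64$ and $\z^{(0)}=\bm0$, the iterates \eqref{eq:iter} for $\mathcal Q_\Phi^\lambda$ satisfy
$$
\|\z^{(t)}-\x\|_2\le2^{-t}\|\x\|_2+8\|\e\|_2+2\zeta .
$$
Each iteration is a semidefinite program of polynomial size. If $\e=\bm0$, then $\x$ is the only stationary point.
\end{theorem}

\begin{proof}
In case (i), combine Lemma~\ref{lem:tucker} with Theorem~\ref{thm:sos}(i). In case (ii), combine Lemma~\ref{lem:cp} with Corollary~\ref{cor:universal}. There an iteration minimizes $f(\z)+\tr\bm S-2\langle\z^{(t)},\z\rangle$ over $(\z,\bm Y,\bm R,\bm S)$ subject to the constraints in \eqref{eq:sdp}.
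\end{proof}

\begin{remark}
For $n\times n\times n$ tensors, $O(rn^{3/2}\sqrt{\log n})$ measurements thus suffice for all tensors of rank $r\le\sqrt n$, and $O(\kappa^2rn^{3/2}\log n)$ suffice on $\Sigma_{r,\kappa}$ for all $r\le n$. At $r=n$ and bounded $\kappa$, this is $O(n^{5/2}\log n)$, whereas the bounds in \cite{MHWG,Tong,LZ} are no smaller than the ambient dimension $n^3$. For tensors of odd order $2q+1$, the grouping $(n_1,n_2,n_3)=(n^q,n^q,n)$ gives $O(\kappa^2rn^{q+1/2}q\log n)$ for all $r\le n^q$. For $r=1$, the low-degree lower bounds in \cite{LZ} are evidence that efficient algorithms cannot improve the exponent of $n$.
\end{remark}

\section{Conclusion}\label{sec:end}

We have shown that $\ell_1^2-\ell_2^2$ is the simplest member of a family of penalties that applies to every signal model. Subtracting the full squared Euclidean norm turns a convex relaxation into a variance. Each convex step then confines the relaxation to the scale of the current error. This led to recovery by all stationary points and to global linear convergence, under the sharp conditions $\delta<1/3$ and, to leading order, $m>2w^2$.

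On the computational side, a sum-of-squares bound on the width of the secants suffices for exact recovery, and no rounding to the model is required. For third-order tensors this gave uniform stable recovery at the order $rn^{3/2}$, up to a logarithm, for all ranks $r\le n$ under a condition on a single factor.

Our results on relaxed penalties concern Gaussian measurements, and we have not tested the semidefinite programs numerically. Completion from sampled entries, worst-case tensors of rank above $n$, and faster solvers for \eqref{eq:sdp} are left for further study.

\begin{thebibliography}{99}
\small
\bibitem{CT} E.~J. Cand\`es, T.~Tao, Decoding by linear programming, IEEE Trans. Inform. Theory 51 (2005) 4203--4215.
\bibitem{FR} S.~Foucart, H.~Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.
\bibitem{Gordon} Y.~Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988, pp. 84--106.
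\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, A.~S. Willsky, The convex geometry of linear inverse problems, Found. Comput. Math. 12 (2012) 805--849.
\bibitem{BCDH} R.~G. Baraniuk, V.~Cevher, M.~F. Duarte, C.~Hegde, Model-based compressive sensing, IEEE Trans. Inform. Theory 56 (2010) 1982--2001.
\bibitem{Blumensath} T.~Blumensath, Sampling and reconstructing signals from a union of linear subspaces, IEEE Trans. Inform. Theory 57 (2011) 4660--4671.
\bibitem{HIS} C.~Hegde, P.~Indyk, L.~Schmidt, Approximation algorithms for model-based compressive sensing, IEEE Trans. Inform. Theory 61 (2015) 5129--5147.
\bibitem{HL} C.~J. Hillar, L.-H. Lim, Most tensor problems are NP-hard, J. ACM 60 (2013), Article 45.
\bibitem{Lasserre} J.~B. Lasserre, Global optimization with polynomials and the problem of moments, SIAM J. Optim. 11 (2001) 796--817.
\bibitem{BS} B.~Barak, D.~Steurer, Sum-of-squares proofs and the quest toward optimal algorithms, arXiv:1404.5236, 2014.
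\bibitem{BM} B.~Barak, A.~Moitra, Noisy tensor completion via the sum-of-squares hierarchy, in: Proc. COLT, 2016.
\bibitem{PS} A.~Potechin, D.~Steurer, Exact tensor completion with sum-of-squares, in: Proc. COLT, 2017.
\bibitem{KP} B.~Kivva, A.~Potechin, Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS, preprint, 2020.
\bibitem{YLHX} P.~Yin, Y.~Lou, Q.~He, J.~Xin, Minimization of $\ell_{1-2}$ for compressed sensing, SIAM J. Sci. Comput. 37 (2015) A536--A563.
\bibitem{LD} L.~Li, L.~Ding, $\ell_1^2-\eta\ell_2^2$ regularization for sparse recovery, 2025.
\bibitem{YH} L.~Yu, N.~Huang, Sparse recovery via $\ell_1^2-\eta\ell_2^2$ minimization, arXiv:2606.05674, 2026.
\bibitem{MHWG} C.~Mu, B.~Huang, J.~Wright, D.~Goldfarb, Square deal: lower bounds and improved relaxations for tensor recovery, in: Proc. ICML, 2014.
\bibitem{Tong} T.~Tong, C.~Ma, A.~Prater-Bennette, E.~Tripp, Y.~Chi, Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements, J. Mach. Learn. Res. 23 (2022).
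\bibitem{LZ} Y.~Luo, A.~R. Zhang, Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay, Ann. Statist. 52 (2024).
\bibitem{LM} A.~Liu, A.~Moitra, Tensor completion made practical, in: Proc. NeurIPS, 2020.
\bibitem{Carlsson} M.~Carlsson, On convex envelopes and regularization of non-convex functionals without moving global minima, J. Optim. Theory Appl. 183 (2019) 66--84.
\bibitem{CGO} M.~Carlsson, D.~Gerosa, C.~Olsson, An unbiased approach to compressed sensing, Inverse Problems 36 (2020) 115014.
\bibitem{DV} X.~V. Doan, S.~Vavasis, Low-rank matrix recovery with Ky Fan 2-$k$-norm, J. Global Optim. 82 (2022) 727--751.
\bibitem{TG} Y.~Traonmilin, R.~Gribonval, Stable recovery of low-dimensional cones in Hilbert spaces: one RIP to rule them all, Appl. Comput. Harmon. Anal. 45 (2018) 170--205.
\bibitem{DCA} T.~Pham Dinh, H.~A. Le Thi, Convex analysis approach to d.c. programming: theory, algorithms and applications, Acta Math. Vietnam. 22 (1997) 289--355.
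\bibitem{DRZ} D.~Dai, P.~Rigollet, T.~Zhang, Deviation optimal learning using greedy $Q$-aggregation, Ann. Statist. 40 (2012) 1878--1905.
\bibitem{CZ} T.~T. Cai, A.~Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014) 122--132.
\bibitem{HSS} S.~B. Hopkins, J.~Shi, D.~Steurer, Tensor principal component analysis via sum-of-squares proofs, in: Proc. COLT, 2015.
\bibitem{AFS} A.~Argyriou, R.~Foygel, N.~Srebro, Sparse prediction with the $k$-support norm, in: Proc. NeurIPS, 2012.
\bibitem{Wendel} J.~G. Wendel, A problem in geometric probability, Math. Scand. 11 (1962) 109--111.
\bibitem{ODonnell} R.~O'Donnell, SOS is not obviously automatizable, even approximately, in: Proc. ITCS, 2017.
\bibitem{Tropp} J.~A. Tropp, The expected norm of a sum of independent random matrices: an elementary approach, in: High Dimensional Probability VII, Birkh\"auser, 2016, pp. 173--202.
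\bibitem{Warren} H.~E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968) 167--178.
\bibitem{PR} R.~Pollack, M.-F. Roy, On the number of cells defined by a set of polynomials, C. R. Acad. Sci. Paris S\'er. I Math. 316 (1993) 573--577.
\end{thebibliography}

\end{document}
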